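# Anonymity After log N Steps: The Optimal Privacy and Utility Trade-off for Random Walks on Arbitrary Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published social graph should resist de-anonymization and still support applications that run random walks on it. Existing quantifications of this trade-off assume a random graph and a prescribed kind of noise. A data owner, however, has one fixed graph and may choose any anonymization scheme.

In this paper, we quantify the trade-off in that setting, against an adversary who knows the whole original graph. Every connected graph with $N$ nodes and bounded degree can be published so that no attack has expected accuracy above $1/k$, while its $w$-step random-walk distributions change by only $O(k\sqrt{\log N/w})$ in average total variation, for all $w$ at once. Bounded average degree suffices if $k$ is replaced by $k^2$ in the error. No assumption on mixing or community structure is needed. For lazy walks, and for ordinary walks under a mild aperiodicity condition, the same bound is attained by a deterministic weighted release with at most $N/k$ classes of structurally identical users.

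We also prove a matching lower bound against all schemes. The optimal worst-case utility loss on bounded-degree graphs is therefore $\Theta(\min\{1,k\sqrt{\log N/w}\})$ for $w\le N$.

## 1 INTRODUCTION

Sybil defenses, recommendation systems and anonymous routing protocols use social graphs mainly through random walks. Sharing a graph with such applications is risky, because its structure can identify users after their names have been removed (Backstrom et al., 2007; Narayanan and Shmatikov, 2009).

Lee et al. (2017) asked how much utility a release can keep before de-anonymization becomes possible, and sought an answer that does not depend on a graph model. Their *global structure utility* compares the $w$-step random walks on the original and anonymized graphs. For independent edge insertions and deletions, they gave conditions on this utility for the correct mapping to score at least as well as a given incorrect one. These conditions become easier to meet as $w$ grows, which suggests that a release useful for long walks must be vulnerable.

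We show that for well-designed schemes the opposite is true, and we determine the best possible trade-off. Our contributions are as follows.

- **An anonymizer for every sparse graph.** For any fixed $k$, the accuracy of every attack can be held to $1/k$ with vanishing utility loss once $w\gg\log N$ (Theorem 1). This includes graphs whose mixing time is polynomial in $N$.
- **A release with exact symmetry.** The same rate is achieved by a weighted graph whose users fall into at most $N/k$ classes of twins (Theorem 2). The main ingredient is a total variation bound for Kron reduction that requires no separation of time scales.
- **A matching attack against all schemes.** On some bounded-degree graphs, every scheme that beats our rate by a sufficiently large constant factor can be de-anonymized with accuracy above $1/k$ (Theorem 3).

## 2 RELATED WORK

### 2.1 Challenges for Anonymization Techniques

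Structural defenses include $k$-degree anonymity (Liu and Terzi, 2008), contraction into supernodes (Hay et al., 2008) and $k$-automorphism (Zou et al., 2009). Mittal et al. (2013) measured utility by random-walk distributions. They observed experimentally that the distortion caused by their link perturbation falls with the walk length, but their goal was link privacy rather than anonymity. Wu et al. (2026) recently proposed a latent-space defense, which provably preserves motif densities under a correctly specified model and whose resistance to attacks is evaluated experimentally.

We know of no earlier scheme that provably resists every structural attack and has vanishing random-walk distortion on arbitrary sparse graphs. Our first scheme is a form of data swapping (Dalenius and Reiss, 1982). Our second is a supernode scheme with different edge weights.

### 2.2 Theoretical Work for De-anonymization

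Following Pedarsani and Grossglauser (2011), sharp matching thresholds were found for correlated Erdős–Rényi graphs (Wu et al., 2022; Ding and Du, 2023). Recovery guarantees now extend to inhomogeneous models (Rácz and Sridhar, 2023; Vassaux, 2026). These results fix the noise and do not optimize over defenses.

Our lower bound uses the robust asymmetry of random graphs, studied by Kim et al. (2002), O'Donnell et al. (2014) and Goldreich and Wigderson (2021). We need a quantitative version for the $w$-step transition matrix in place of the adjacency matrix.

### 2.3 Theoretical Work for Graph Reduction

Kron reduction (Dörfler and Bullo, 2013) and spectral coarsening (Loukas, 2019) preserve electrical and spectral quantities. Two works are closest to Theorem 2. Avena et al. (2017) bound a one-step intertwining error of a reduced chain in total variation. Fornace and Lindsey (2025) reduce a reversible chain to a subset of its states and bound the error in the spectral and nuclear norms. We bound the total variation error after any number of steps, and $N$ enters only through the necessary factor $\sqrt{\log N}$.

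Our proofs borrow four known tools:

- the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015);
- the sector estimate of Liskevich and Perelmuter (1995);
- analytic de-Poissonization (Jacquet and Szpankowski, 1998);
- the variance bound for additive functionals of reversible chains (Kipnis and Varadhan, 1986).

We prove the forms that we use.

## 3 SYSTEM MODEL

The original data is a fixed connected simple graph $G=(V,E)$ with $N$ nodes and adjacency matrix $A$. The degree of $x$ is $d(x)$. The minimum, average and maximum degrees are $d_{\min}$, $\bar d$ and $\Delta$. Let $D=\operatorname{diag}(d)$. The Laplacian is $L=D-A$, the transition matrix is $T=D^{-1}A$, and the lazy transition matrix is $T_\circ=(I+T)/2$.

We write $\|X\|_1$ for the sum of the absolute entries of a vector or matrix, and $\|X\|$ for the largest absolute row sum of a matrix. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change between lines.

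An *anonymization scheme* produces a possibly random graph $G_a$ on $V$. It may depend on $G$ in any way. We allow $G_a$ to have nonnegative weights and loops, with positive degrees. Its weight matrix is $A_a$ and its transition matrix is $T_a$.

**Definition 1** (Lee et al., 2017). The global structure utility of $G_a$ is $1-\varepsilon_w$, where
$$\varepsilon_w=\frac{\|T_a^w-T^w\|_1}{2N}.$$

We call $\varepsilon_w$ the *loss*. It is the total variation error of the $w$-step walk, averaged over starting nodes. The *lazy loss* $\varepsilon_w^\circ$ is defined in the same way, using the lazy walks on both graphs.

### 3.1 Attack Model

The owner draws an independent uniform bijection $\rho:V\to\{1,\dots,N\}$ and publishes the relabeled graph $Y=\rho(G_a)$. The adversary knows $Y$, the scheme and the labeled graph $G$, and has unlimited computing power. Such an adversary can simulate any independently perturbed auxiliary graph. An attack outputs a map $\sigma$ from labels to $V$, and its *accuracy* is the fraction of nodes $x$ with $\sigma(\rho(x))=x$.

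**Definition 2.** A scheme is *$k$-safe* on $G$ if every attack has expected accuracy at most $1/k$.

## 4 THEORETICAL ANALYSIS

This section describes our two schemes and states the lower bound. All proofs are in the Appendix.

Fix $k\ge2$. Put $K=2k\bar d$, and let $J$ be the number of distinct degrees smaller than $K$, so that $1\le J\le\min\{\Delta,K\}$. For the two schemes we assume $N\ge4kJ$. Their bounds involve
$$B=\frac{kJ\,\bar d^{\,3/2}}{d_{\min}},\qquad\text{which satisfies}\qquad 1\le B\le\min\{k\Delta^{5/2},\ 2k^2\bar d^{\,5/2}\}.$$

Both schemes start from the same partition of the users. The *volume* of a set of nodes is the sum of their degrees.

**Lemma 1.** *One can find in polynomial time a spanning tree $F$ and a partition of $V$ into at most $N/k$ blocks with the following properties.*

1. *Nodes in the same block have equal degrees and are at even distance in $F$.*
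2. *For every edge $e$ of $F$, the blocks that meet both components of $F-e$ have total volume at most $\kappa=12JK$.*

### 4.1 Relation Between the Global Structure Utility and Anonymity

The *swapping scheme* chooses a uniform permutation $\varphi$ among those that preserve every block, and sets $A_a(x,y)=A(\varphi x,\varphi y)$.

**Theorem 1.** *The swapping scheme is $k$-safe and outputs a simple graph in which every node keeps its degree. For every outcome of the scheme and every $w\ge1$,*
$$\varepsilon_w\le34\,B\sqrt{\frac{\log N}{w}}.$$

The reason is that the entropy of a walk never exceeds $\log N$. After many more than $\log N$ steps, the endpoint carries almost no information about the first step. Most nearby users then have almost the same walk distribution, even if the walk is far from mixed.

### 4.2 Relation Between the Global Structure Utility and Exact Symmetry

Swapping hides which user occupies which position, but it publishes a graph isomorphic to $G$. Our second scheme removes all structural differences inside each block.

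Contracting the blocks and adding up edge weights does not work. On a path, for example, contracting runs of $k$ nodes speeds up diffusion by a factor of order $k$. We use effective conductances instead.

Choose one *terminal* in each block. Let $S$ be the set of terminals and $r(x)$ the terminal of the block of $x$. For $v\in S$, let $m(v)$ be the volume of its block, and put $M=\operatorname{diag}(m)$. Let $H(x,v)$ be the probability that $v$ is the first terminal visited by the walk from $x$, counting time zero. The Kron reduction of $G$ onto $S$ is $L_S=H^\top LH$. The *twin scheme* outputs
$$A_a(x,y)=\frac{d(x)\,d(y)}{m(rx)\,m(ry)}\,(M-L_S)(rx,ry).$$

**Theorem 2.** *The twin scheme runs in deterministic polynomial time and outputs a weighted graph in which every node keeps its degree. Every block-preserving permutation is an automorphism of $G_a$, and the scheme is $k$-safe. For every $w\ge1$,*
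$$\varepsilon_w^\circ\le C\,B\sqrt{\frac{\log N}{w}}.$$
*The same bound holds for $\varepsilon_w$ whenever the smallest eigenvalue of $T$ satisfies $w(1+\lambda_{\min}(T))\ge\log(Nw)$.*

The last condition only rules out nearly periodic behavior. It does not restrict the second largest eigenvalue, so $G$ may have arbitrarily severe bottlenecks.

### 4.3 Relation Between the Global Structure Utility and De-anonymization Capability

**Theorem 3.** *There are absolute constants $c>0$, $\Delta_0$ and $N_0$ with the following property. For all $N\ge N_0$ and $1\le w\le N$, there is a connected simple graph with $N$ nodes and maximum degree at most $\Delta_0$ on which, for every $k\ge2$, every $k$-safe scheme satisfies*
$$\min\{\mathbb E\,\varepsilon_w,\ \mathbb E\,\varepsilon_w^\circ\}\ \ge\ c\,\min\Big\{1,\ k\sqrt{\frac{\log N}{w}}\Big\}.$$

The scheme may be tailored to $G$, $k$ and $w$, and may take unlimited time. The graph is a random regular graph whose edges are replaced by paths of length $b\asymp\max\{1,\sqrt{w/\log N}\}$. From a release with small loss $\varepsilon$, the adversary can locate most users to within distance $O(b\varepsilon)$.

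## 5 PRIVACY AND UTILITY TRADE-OFF

Theorems 1 and 3 determine the optimal trade-off jointly in $k$, $w$ and $N$.

**Corollary 1.** *Fix $\Delta\ge\Delta_0$. For all large $N$, all $2\le k\le N$ and all $1\le w\le N$,*
$$\max_G\ \inf_{k\text{-safe schemes}}\mathbb E\,\varepsilon_w=\Theta_\Delta\Big(\min\Big\{1,\ k\sqrt{\frac{\log N}{w}}\Big\}\Big),$$
*where $G$ ranges over connected $N$-node graphs of maximum degree at most $\Delta$.*

The only case not covered directly is $N<4kJ$. There the minimum equals $1$, and the owner can publish a complete graph.

On bounded-degree graphs, anonymity therefore has vanishing worst-case cost exactly when $w\gg k^2\log N$. For fixed $k$, the threshold $w\gg\log N$ remains sufficient for all connected graphs of bounded average degree, including heavy-tailed ones.

Particular graphs can do much better. The proof of Theorem 1 allows $\log N$ to be replaced by the logarithm of the size of the largest ball of radius $w$. On graphs of polynomial growth, such as subgraphs of a grid, the walk length needed does not depend on $N$ at all.

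## 6 DISCUSSION

**High utility does not force de-anonymization.** For $w\gg\log N$, no fixed level of global structure utility below $1$ implies that a sparse release is vulnerable. Conditions of the kind given by Lee et al. (2017) depend on the assumption of independent edge noise and do not extend to general schemes.

**What is protected.** Our guarantee concerns the link between published nodes and identities. It is not a guarantee of link privacy or differential privacy. Both accuracy and loss are averages over users. Nodes of degree at least $2k\bar d$ are unprotected, and they are counted within the accuracy $1/k$.

**What remains open.** We have not shown that the dependence on the degrees is optimal, including the factor $k^2$ for heavy-tailed graphs. The constants are too large to certify walks of length about ten, although an owner can compute the actual loss before publishing. The attack in Theorem 3 is not known to be efficient.

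## 7 CONCLUSION

We determined, up to constants, the worst-case price of anonymity in global structure utility, over all bounded-degree graphs and all anonymization schemes. We gave two efficient schemes that attain it and extend to all connected sparse graphs. A natural next question is whether an exactly symmetric release can attain the same rate while remaining a simple unweighted graph.

## APPENDIX

### A.1 Proof of Lemma 1

Root any spanning tree $F$ and list its nodes in depth-first preorder. Make each node of degree at least $K$ a singleton block. Classify the other nodes by degree and parity of depth, which gives at most $2J$ types.

For a type of degree $j$, put $a=\lceil K/j\rceil$ and cut its list into consecutive blocks of between $a$ and $2a-1$ nodes. If the type has fewer than $a$ nodes, make it one short block. All these blocks have volume at most $2K+j\le3K$. Every block that is not short has volume at least $K$. The number of blocks is therefore at most $N\bar d/K+2J\le N/k$.

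The component of $F-e$ that avoids the root is an interval of the preorder. At most two blocks of each type meet both this interval and its complement. Their total volume is at most $2J\cdot2\cdot3K=\kappa$. ∎

We record a consequence. Let $F[x,y]$ be the set of edges on the tree path from $x$ to $y$. If $f:V\to V$ maps each block into itself and $\omega\ge0$ is a function on $E$, then Cauchy–Schwarz gives
$$\sum_x d(x)\sum_{e\in F[x,f(x)]}\omega(e)\le\kappa\sum_{e\in F}\omega(e)\le\kappa\Big(N\sum_{e\in E}\omega(e)^2\Big)^{1/2}.\tag{1}$$
Note also that $\kappa\sqrt{\bar d}/d_{\min}=24B$.

### A.2 Proof of Theorem 1

*Privacy.* Let $\psi$ be a block-preserving permutation. Replacing $(\varphi,\rho)$ by $(\varphi\psi,\rho\psi)$ changes neither their joint law nor $Y$. Hence $(Y,\rho)$ and $(Y,\rho\psi)$ have the same law. Given $Y$ and the block containing the owner of a label, that owner is therefore uniform in the block. The expected number of correct guesses is at most $\sum_x1/|\mathrm{block}(x)|$. This sum is the number of blocks, which is at most $N/k$.

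*Utility.* Let $(X_t)$ be the stationary walk, and let $h_t$ be the conditional entropy of $X_t$ given $X_0$. By the Markov property,
$$h_{t+1}-h_t=\mathbb E\,\mathrm{KL}\big(T^t(X_1,\cdot)\,\big\|\,T^{t+1}(X_0,\cdot)\big).$$
These increments are nonincreasing by the data processing inequality. Since $h_0=0$, we get $h_{w+1}-h_w\le h_w/w\le(\log N)/w$.

For an edge $e=xy$, let $\omega(e)$ be the larger value of $\|T^w(y,\cdot)-T^{w+1}(x,\cdot)\|_1$ over its two orientations. The pair $(X_0,X_1)$ is uniform on the $N\bar d$ oriented edges, so Pinsker's inequality gives
$$\sum_e\omega(e)^2\le 2N\bar d\,(\log N)/w.$$
The tree path from $x$ to $\varphi x$ has even length. Alternating between rows of $T^w$ and $T^{w+1}$ along it, and applying (1), we obtain
$$Z:=\sum_xd(x)\,\|T^w(\varphi x,\cdot)-T^w(x,\cdot)\|_1\le\kappa N\sqrt{2\bar d\,(\log N)/w}.$$
Since $\varphi$ preserves degrees and $DT^w$ is symmetric,
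$$\sum_{x,y}d(x)\,|T^w(\varphi x,\varphi y)-T^w(\varphi x,y)|=\sum_{x,y}d(y)\,|T^w(\varphi y,\varphi x)-T^w(y,\varphi x)|=Z.$$
Finally, $T_a^w(x,y)=T^w(\varphi x,\varphi y)$, so the triangle inequality gives
$$\varepsilon_w\le\frac{2Z}{2Nd_{\min}}\le24\sqrt2\,B\sqrt{\frac{\log N}{w}}.\qquad∎$$

### A.3 Regularity in Time

The next lemma is used for both Theorems 2 and 3, always with $\ell=2\log N$.

**Lemma 2.** *Let $P$ be a stochastic matrix that is reversible for a probability vector $\pi$ with $\min\pi\ge e^{-\ell}$, where $\ell\ge2$. Put $\Lambda=I-P$.*

*(a) For all $t>0$, $\|\Lambda e^{-t\Lambda}\|\le C\sqrt\ell/t$.*

*(b) If $w\ge10\ell$ and $w(1+\lambda_{\min}(P))\ge\ell/2+\log w$, then $\|P^w-e^{-w\Lambda}\|\le C\sqrt{\ell/w}$.*

When $P$ has nonnegative spectrum, the first condition in (b) implies the second.

*Proof.* We begin with the Liskevich–Perelmuter estimate. For $p\ge2$ let $j(u)=u|u|^{p-2}$ on $\mathbb C$, and let $j'(u)[h]$ be its derivative in direction $h$. If $h\bar u/|u|=\alpha+i\beta$, then
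$$h\,\overline{j'(u)[h]}=|u|^{p-2}\big((p-1)\alpha^2+\beta^2+i(p-2)\alpha\beta\big).$$
This number lies in the convex cone $|\operatorname{Im}|\le\frac{\sqrt p}{2}\operatorname{Re}$. Integrating along segments shows that, for every complex function $f$, the cone also contains
$$\zeta(f):=\langle\Lambda f,j(f)\rangle_\pi=\tfrac12\sum_{x,y}\pi(x)P(x,y)\,(f(x)-f(y))\,\overline{\big(j(f(x))-j(f(y))\big)}.$$

Let $|\theta|\le p^{-1/2}$, so that $|\tan\theta|\le2/\sqrt p$. For $f_s=\exp(-se^{i\theta}\Lambda)f$ we get
$$\frac{d}{ds}\|f_s\|_{L^p(\pi)}^p=-p\operatorname{Re}\big(e^{i\theta}\zeta(f_s)\big)\le0.$$
Also $\|f\|_{L^p(\pi)}\le\max|f|\le e^{\ell/p}\|f\|_{L^p(\pi)}$. Taking $p=\theta^{-2}$ yields
$$\|e^{-z\Lambda}\|\le e^{\ell\theta^2}\qquad\text{for }\theta=\arg z,\ |\theta|\le1/\sqrt2.\tag{2}$$
For $|\arg z|\le1/(2\sqrt\ell)$, Cauchy's estimate on the disc of radius $|z|/(4\sqrt\ell)$ about $z$ gives
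$$\|\Lambda e^{-z\Lambda}\|\le4e\sqrt\ell/|z|.\tag{3}$$
This proves (a).

For (b), Cauchy's coefficient formula with $z=we^{i\theta}$ gives
$$P^w-e^{-w\Lambda}=\frac{w!}{2\pi w^w}\int_{-\pi}^{\pi}e^z\big(e^{-z\Lambda}-e^{-w\Lambda}\big)e^{-iw\theta}\,d\theta.$$
The prefactor is at most $\sqrt w\,e^{-w}$.

For $|\theta|\le1/\sqrt2$ we have $\|e^{-z\Lambda}-e^{-w\Lambda}\|\le C\sqrt\ell\,|\theta|\,e^{\ell\theta^2}$. This follows from (3) when $|\theta|\le1/(2\sqrt\ell)$ and from (2) otherwise. Since $1-\cos\theta\ge0.4\,\theta^2$ here and $\ell\le w/10$, this range contributes at most
$$C\sqrt{w\ell}\int_{\mathbb R}|\theta|\,e^{-0.3w\theta^2}d\theta\le C\sqrt{\ell/w}.$$

For the remaining $\theta$ we have $\cos\theta\le0.8$. The spectral theorem in $L^2(\pi)$ then gives
$$\|e^ze^{-z\Lambda}\|=\|e^{zP}\|\le e^{\ell/2}\big(e^{0.8w}+e^{-w\lambda_{\min}(P)}\big),$$
while $\|e^ze^{-w\Lambda}\|\le e^{0.8w}$. By the hypotheses, this range contributes at most $C/\sqrt w$. ∎

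### A.4 Proof of Theorem 2

Let $\iota$ be the $V\times S$ matrix with $\iota(x,v)=\mathbf 1[x=v]$. The columns of $H$ are harmonic outside $S$, and $H^\top\iota=I$. Hence
$$LH=\iota L_S,\qquad L_S(u,v)=d(u)\big(\mathbf 1[u=v]-\Pi(u,v)\big),\tag{4}$$
where $\Pi(u,v)$ is the probability that the first terminal visited at a positive time by the walk from $u$ is $v$.

As $m(u)\ge d(u)$, the matrix $M-L_S$ is symmetric and nonnegative, with row sums $m$. So $A_a$ is a weighted graph with degrees $d$, and it can be computed by solving linear systems. Degrees are constant on blocks, so block-preserving permutations are automorphisms. The privacy argument of Section A.2 therefore applies again.

The matrix $Q=I-M^{-1}L_S$ is stochastic, irreducible and reversible for $m$. Define
$$P_t=e^{-t(I-T)},\qquad Q_t=e^{-t(I-Q)},\qquad \widehat Q_t=HQ_t,\qquad Z_t=\kappa N\sqrt{\bar d\,(\log N)/t}.$$
The matrices $p_t=P_tD^{-1}$ and $q_t=Q_tM^{-1}$ are symmetric. Steps 1–3 prove that, for all $t>0$,
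$$\sum_{x,y}d(x)\,d(y)\,|p_t(x,y)-q_t(rx,ry)|\le CZ_t.\tag{5}$$

**Step 1: both kernels vary slowly along the edges of $G$.** Let
$$h(t)=-\sum_{u,v}m(u)\,Q_t(u,v)\log Q_t(u,v).$$
Then $h(0)=0$ and $h(t)\le N\bar d\log N$. For $t>0$, (4) gives
$$h'(t)=\sum_{u,v\in S}(L_SQ_t)(u,v)\log Q_t(u,v)=\sum_{x\in V,\,v\in S}(L\widehat Q_t)(x,v)\log\widehat Q_t(x,v).$$
The last expression is the sum, over the edges $xy\in E$, of the two KL divergences between $\widehat Q_t(x,\cdot)$ and $\widehat Q_t(y,\cdot)$. It is nonincreasing in $t$, because $\widehat Q_{t+s}=\widehat Q_tQ_s$. By Pinsker's inequality,
$$\sum_{xy\in E}\|\widehat Q_t(x,\cdot)-\widehat Q_t(y,\cdot)\|_1^2\le h'(t)\le N\bar d\,(\log N)/t.$$
The same argument with $S=V$ and $m=d$ applies to $P_t$. By (1),
$$\sum_yd(y)\,\|\widehat Q_t(ry,\cdot)-\widehat Q_t(y,\cdot)\|_1\le Z_t,\qquad\sum_yd(y)\,\|P_t(ry,\cdot)-P_t(y,\cdot)\|_1\le Z_t.\tag{6}$$

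**Step 2: the kernels are close after integration over time.** For a $V\times S$ matrix $X$, write $[X]=\sum_{x,v}d(x)m(v)|X(x,v)|$. Let
$$\Phi_t=\int_0^t(p_s\iota-Hq_s)\,ds.$$
We claim that
$$[\Phi_t]\le\kappa N\sqrt{2\bar d\,t}.\tag{7}$$

Let $(X_s)$ be the continuous-time walk with kernel $P_s$. Let $\tau_s(v)$ be the time it spends at $v$ up to time $s$, divided by $d(v)$. Define a clock and its inverse by
$$a_s=\sum_{v\in S}m(v)\,\tau_s(v),\qquad\gamma_t=\inf\{s:a_s>t\}.$$
The process $X_{\gamma_t}$ starts at the first terminal visited. It waits at $u$ for an exponential time of mean $m(u)/d(u)$ and then moves according to $\Pi$. By (4), its generator is $-M^{-1}L_S$. The time it spends at $v$ up to time $t$ is $m(v)\tau_{\gamma_t}(v)$. Thus
$$\Phi_t(x,v)=\mathbb E_x\big(\tau_t(v)-\tau_{\gamma_t}(v)\big).$$
On each sample path, these differences have the same sign for all $v$. Since $a_{\gamma_t}=t$, it follows that
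$$[\Phi_t]\le N\bar d\ \mathbb E_\pi|a_t-t|,\qquad\text{where }\pi=d/(N\bar d).$$

Extend $m$ by zero outside $S$ and put $f=m/d-1$. Then $f$ has $\pi$-mean zero and $a_t-t=\int_0^tf(X_s)\,ds$. Let $g=\int_0^\infty P_sf\,ds$, so that $Lg=Df$. By (1),
$$g^\top Lg=\sum_xd(x)f(x)g(x)=\sum_xd(x)\big(g(rx)-g(x)\big)\le\kappa\sqrt{N\,g^\top Lg}.$$
Hence $g^\top Lg\le\kappa^2N$, that is, $\langle f,g\rangle_\pi\le\kappa^2/\bar d$. Because $\langle f,P_sf\rangle_\pi\ge0$,
$$\mathbb E_\pi(a_t-t)^2=2\int_0^t(t-s)\,\langle f,P_sf\rangle_\pi\,ds\le2t\kappa^2/\bar d.$$
This proves (7).

**Step 3: removing the time integral.** We have $Lp_s=-D\dot p_s$ and $L_Sq_s=-M\dot q_s$. Integrating these equations and their transposes, and using (4), gives
$$L\Phi_t=\iota Mq_t-Dp_t\iota,\qquad\Phi_tL_S=Hq_tM-p_tDH.$$
Since $p_tDp_t=p_{2t}$ and $q_tMq_t=q_{2t}$, we obtain the identity
$$p_{2t}\iota-Hq_{2t}=p_t(\iota M-DH)q_t-p_tL\,\Phi_t-\Phi_t\,L_Sq_t.\tag{8}$$

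The $(x,v)$ entry of the first term on the right, multiplied by $d(x)m(v)$, equals
$$\sum_yd(y)\Big(P_t(ry,x)\,\widehat Q_t(ry,v)-P_t(y,x)\,\widehat Q_t(y,v)\Big).$$
Each bracket is a difference of two product distributions in $(x,v)$. By (6), $[p_t(\iota M-DH)q_t]\le2Z_t$.

Next, $p_tL=(I-T)P_t$ and $L_Sq_tM=M(I-Q)Q_t$. Lemma 2(a) and reversibility give
$$\sum_xd(x)\,|(p_tL)(x,y)|\le\frac{C\sqrt{\log N}}{t}\,d(y),\qquad\sum_v|(L_Sq_t)(u,v)|\,m(v)\le\frac{C\sqrt{\log N}}{t}\,m(u).$$
By (7), each of the last two terms in (8) therefore has norm at most $C\sqrt{\log N}\,[\Phi_t]/t\le CZ_t$. So $[p_{2t}\iota-Hq_{2t}]\le CZ_t$.

Now compare, in this order,
$$p_{2t}(x,y),\qquad p_{2t}(x,ry),\qquad(Hq_{2t})(x,ry),\qquad q_{2t}(rx,ry).$$
Summed with weights $d(x)d(y)$, the first and last absolute differences are at most $Z_{2t}$ by (6). The middle one was just bounded. Replacing $t$ by $t/2$ proves (5).

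**Step 4: discrete time.** We may assume $w\ge20\log N$, since otherwise the theorem is trivial. For an $S\times S$ matrix $X$, define its lift by
$$X^\sharp(x,y)=X(rx,ry)\,d(y)/m(ry).$$
Lifting preserves products and the norm $\|\cdot\|$, and $T_a=Q^\sharp$. From (5),
$$\frac{\|P_t-Q_t^\sharp\|_1}{2N}\le CB\sqrt{\frac{\log N}{t}}.\tag{9}$$

By Lemma 2(b), the $w$-step lazy kernels of $G$ and $G_a$ are within $C\sqrt{(\log N)/w}$, in the norm $\|\cdot\|$, of
$$P_{w/2}\qquad\text{and}\qquad e^{-(w/2)(I-T_a)}=Q_{w/2}^\sharp+e^{-w/2}(I-I^\sharp),$$
respectively. Together with (9), this bounds $\varepsilon_w^\circ$.

For the ordinary walk, harmonic extension minimizes energy, so every $f\in\mathbb R^S$ satisfies
$$f^\top L_Sf\le(\iota f)^\top L(\iota f)\le\big(1-\lambda_{\min}(T)\big)f^\top Mf.$$
Thus $\lambda_{\min}(Q)\ge\lambda_{\min}(T)$. Under the stated condition, Lemma 2(b) applies to both $T$ and $Q$. Since $T_a^w=(Q^w)^\sharp$, (9) with $t=w$ bounds $\varepsilon_w$. ∎

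### A.5 Proof of Theorem 3

Let $P$ be either $T$ or $T_\circ$. The *defect* of a permutation $\varphi$ of $V$ is
$$\delta_w(\varphi)=\frac1{2N}\sum_{x,y}|P^w(\varphi x,\varphi y)-P^w(x,y)|.$$

**Lemma 3.** *There are absolute constants $c_1,C_1,\Delta_0,N_0>0$ with the following property. For $N\ge N_0$ and $1\le w\le N$, there exist a connected simple $N$-node graph of maximum degree at most $\Delta_0$ and a number $0<b\le C_1\max\{1,\sqrt{w/\log N}\}$ such that:*

1. *every ball of radius $R<b/2$ has at most $1+\Delta_0R$ nodes;*
2. *for either choice of $P$, if $\delta_w(\varphi)\le c_1$, then at least $0.9N$ nodes satisfy $\operatorname{dist}(x,\varphi x)\le C_1b\,\delta_w(\varphi)$.*

We first deduce the theorem, using the standard device of resampling from the posterior. Consider a $k$-safe scheme on this graph, and let $\varepsilon$ be its expected loss for the chosen walk. We may assume $20\varepsilon\le\min\{c_1,1/(4C_1)\}$, since otherwise we are done.

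The adversary draws $\rho'$ from the conditional law of $\rho$ given $Y$. The loss is a function of $(Y,\rho)$, and $(Y,\rho')$ has the same law. Put $\varphi=(\rho')^{-1}\rho$. Comparing both $P^w(x,y)$ and $P^w(\varphi x,\varphi y)$ with the $(\rho x,\rho y)$ entry of the $w$-step kernel of $Y$ gives $\mathbb E\,\delta_w(\varphi)\le2\varepsilon$. So $\delta_w(\varphi)\le20\varepsilon$ with probability at least $0.9$.

Let $R=20C_1b\varepsilon\le b/4$. For each label $i$, the adversary guesses a uniform node of the ball of radius $R$ about $(\rho')^{-1}(i)$. When $i=\rho(x)$, the center of this ball is $\varphi x$. By Lemma 3, the expected accuracy is at least $0.81/(1+\Delta_0R)$. Safety forces $\Delta_0R\ge0.81k-1\ge0.3k$. Hence $\varepsilon\ge ck/b$, which proves Theorem 3. ∎

### A.6 Proof of Lemma 3

We choose constants in this order: a small $\eta>0$, an even $g\ge1/\eta$, and then sufficiently large $b_0$, $w_0$ and $N_0$. Constants in $O(\cdot)$ do not depend on these choices unless a subscript says so. We assume $w\ge w_0$ until Step 5.

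**Step 1: the graph.** For every large $n$ there is a connected $g$-regular simple graph $\Gamma$ on $n$ nodes with two properties.

- (A) For all but $o(n)$ nodes, the ball of radius $R_0=\lfloor\frac15\log_gn\rfloor$ is a tree.
- (B) If $\psi$ is a partial map of the nodes to themselves that is at most two-to-one, then at most $20n$ edges $e$ are sent to an edge $\psi(e)\ne e$.

To see this, recall that there are $n^{gn/2}e^{O_g(n)}$ labeled $g$-regular graphs and that almost all are connected (Bollobás, 2001). Almost all satisfy (A), because in the configuration model a given ball contains a cycle with probability $O_g(g^{2R_0}/n)=o(1)$.

Suppose (B) fails. Each edge has at most four preimages, so choosing a pair $\{e,\psi(e)\}$ rules out at most ten candidates for $e$. We can therefore greedily choose $2n$ disjoint pairs. Then $\Gamma$ is determined by $\psi$, the graph with the $2n$ images deleted, and the set of the $2n$ sources. The number of such graphs is at most
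$$(n+1)^n\binom{n^2}{gn/2-2n}2^{gn/2}\le n^{gn/2-n}e^{O_g(n)},$$
which is negligible.

Let $b$ be the least even integer that is at least $b_0\max\{1,\sqrt{w/\log N}\}$. Replace each edge of $\Gamma$ by a path of length $b$, taking the largest $n$ for which the result has at most $N$ nodes. Attach a pendant path with fewer than $gb$ nodes to one node of $\Gamma$ to reach exactly $N$ nodes. This is the graph $G$. Part 1 of the lemma holds with $\Delta_0=g+1$. Since $w\le N$, we have $n\ge N^{1/3}$, and so $R_0\ge(\log_gN)/20$.

Call the nodes of $\Gamma$ *branch nodes*. A branch node is *typical* if its $R_0$-ball in $\Gamma$ is a tree that avoids the attachment point. An interior node of a path is *typical* if both ends of the path are. All but $\eta N$ nodes of $G$ are typical interior nodes.

For $x$ at distance $sb$ from $u$ on the path $uv$, call $s$ its *position* from $u$. Define
$$\nu_x=(1-s)\mathbf 1_u+s\mathbf 1_v,\qquad\Theta_0(x,y)=\tfrac12\|\nu_x-\nu_y\|_1.$$
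On a single path, $\Theta_0$ is the difference of positions. For different paths with a common end, it is the larger of the two positions from that end. For disjoint paths it is $1$. Also $\Theta_0(x,u)=1-\nu_x(u)$ for every branch node $u$.

**Step 2: the rows of $P^w$ reproduce this geometry.** Let
$$\Theta(x,y)=\tfrac12\|P^w(x,\cdot)-P^w(y,\cdot)\|_1.$$

Each matrix $P'\in\{T^2,T_\circ\}$ has nonnegative spectrum and diagonal entries at least $a=1/(g+1)$. Write $P'=aI+(1-a)P''$ with $P''$ stochastic. Expanding binomially gives $\|(I-P')P'^{\,j}\|=O_g(j^{-1/2})$. With $\Lambda=I-P'$, we also have
$$\Lambda P'^{\,2j}=\Lambda P'^{\,j}\big(P'^{\,j}-e^{-j\Lambda}\big)+P'^{\,j}\Lambda e^{-j\Lambda}.$$
For $j\ge20\log N$, Lemma 2 shows that this has norm $O_g(\sqrt{\log N}/j)$. Taking $j=\lfloor w/4\rfloor$ and using the better of the two bounds, we get
$$\max\big\{\|(I-T^2)T^w\|,\ \|(I-T_\circ)T_\circ^w\|\big\}=O_g\Big(\frac{\sqrt{\min\{w,\log N\}}}{w}\Big)\le\frac{\eta}{4b^2},\tag{10}$$
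by the choice of $w_0$ and $N_0$.

If $P=T_\circ$, set $\mu_x=P^w(x,\cdot)$ and regard all nodes as lying on one *side*. If $P=T$, the sides are those of the bipartite graph $G$. In that case set $\mu_x=T^w(x,\cdot)$ on the side containing the branch nodes, and $\mu_x=T^{w+1}(x,\cdot)$ on the other side. Nodes on opposite sides have $\Theta=1$. Since $T$ contracts the $\ell_1$ distance between distributions, (10) gives
$$\big|\Theta(x,y)-\tfrac12\|\mu_x-\mu_y\|_1\big|\le\eta/b^2\qquad\text{for }x,y\text{ on the same side}.\tag{11}$$

Along a path, each second difference of $\mu_x$ is zero, a row of $-2(I-T^2)T^w$, or a row of $-4(I-T_\circ)T_\circ^w$. It therefore has $\ell_1$ norm at most $\eta/b^2$. So every first difference is within $\eta/b$ of the average first difference. Consequently
$$\mu_x=\sum_u\nu_x(u)\,\mu_u+e_x,\qquad\|e_x\|_1\le\eta,\qquad\|e_x-e_y\|_1\le\eta\,\Theta_0(x,y),\tag{12}$$
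where the last bound is for $x,y$ on the same path.

We next show that distinct typical branch nodes satisfy
$$\tfrac12\|\mu_u-\mu_v\|_1\ge1-4\eta.\tag{13}$$
To pass from one branch node to another, the walk must first reach the midpoint of a path. By Kolmogorov's inequality, it then avoids all branch nodes for $b^2/8$ steps with probability at least $1/2$. The expected number of passages by time $w$ is therefore $O(1+w/b^2)=O(1+(\log N)/b_0^2)$. For large $b_0$ this is at most $\eta R_0/8$. So with probability at least $1-\eta$, the walk stays within distance $R_0b/4$ of its start.

This proves (13) when $u$ and $v$ are more than $R_0/2$ apart in $\Gamma$. Otherwise, both balls of radius $R_0b/4$ lie in the tree around $u$. Let $W$ be the branch of this tree at $u$ that contains $v$. Symmetry among the $g$ branches at $u$ gives $\mu_u(W)\le1/g+\eta$. Symmetry at $v$ gives $\mu_v(W)\ge1-1/g-\eta$. Thus (13) holds in this case too.

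Given at most four typical branch nodes, partition $V$ according to which of their $\mu_u$ is largest. By (13), each $\mu_u$ gives mass at least $1-12\eta$ to its own part. Together with (12), this shows that
$$\tfrac12\|\mu_x-\mu_y\|_1=\Theta_0(x,y)+O(\eta)\qquad\text{for typical }x,y.\tag{14}$$

**Step 3: most nodes stay on their own path.** Suppose $\delta=\delta_w(\varphi)\le\eta^2$. Call $x$ *good* if $x$ and $\varphi x$ are typical interior nodes and
$$\tfrac12\sum_y|P^w(\varphi x,\varphi y)-P^w(x,y)|\le\delta/\eta.$$
At most $3\eta N$ nodes are not good. For good $x,y$, the triangle inequality gives
$$|\Theta(\varphi x,\varphi y)-\Theta(x,y)|\le2\delta/\eta\le2\eta.\tag{15}$$

Fix one side. Until the end of Step 4, all good nodes are taken from this side. If $x,y$ are good and $\Theta_0(x,y)\le0.999$, then (11), (14) and (15) show that $\varphi x$ and $\varphi y$ lie on a common side and that
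$$\Theta_0(\varphi x,\varphi y)=\Theta_0(x,y)+O(\eta).\tag{16}$$

Put $\beta=10^{-4}$. Call an edge of $\Gamma$ *rich* if every interval of positions of length $\beta/100$ on its path contains a good node. Call a branch node *rich* if it lies on at least three rich edges. An edge that is not rich carries at least $\beta b/300$ nodes that are not good. So all but an $O(\eta)$ fraction of the edges and branch nodes are rich.

For a rich node $u$, choose good nodes on three of its paths, at positions in $[\beta,1.01\beta]$ from $u$. By (16), their images have pairwise $\Theta_0$-distances in $[0.9\beta,1.1\beta]$. Three such points cannot lie on one path. So two of them lie on different paths, within $1.1\beta$ of a common end. Call this end $\psi(u)$, and let $y_u$ be the preimage of one of these two points. Applying (16) to $x$ and $y_u$ gives
$$|\nu_{\varphi x}(\psi u)-\nu_x(u)|\le3\beta\qquad\text{for good }x\text{ with }\nu_x(u)\ge0.002.\tag{17}$$

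The map $\psi$ is at most two-to-one. Otherwise there would be $u\ne v$ with $\psi u=\psi v$ and with $\varphi y_u,\varphi y_v$ on the same side. Then $\Theta(\varphi y_u,\varphi y_v)\le3\beta$ while $\Theta(y_u,y_v)\ge1-3\beta$, contradicting (15).

If $uv$ is a rich edge with rich ends, apply (17) at both ends to a good node near position $1/3$. This shows that $\psi u$ and $\psi v$ are distinct and adjacent. By (B), at most $20n$ such edges are sent to different edges. Those whose ends are exchanged form a matching.

Since $g\ge1/\eta$, all but an $O(\eta)$ fraction of the edges are therefore *fixed*, meaning that they are rich and $\psi$ fixes both ends. By (17), a good node at a position in $[0.002,0.998]$ on a fixed edge stays on its path, and its position changes by at most $3\beta$.

**Step 4: the displacement is proportional to the defect.** All but at most $n/2$ fixed edges meet another fixed edge. Let $uv$ and $uz$ be distinct fixed edges, and measure positions from $u$. Let $x$ be a good node on $uv$ at position $s\in[0.02,0.98]$. Choose good nodes $y_1,y_2$ on $uz$ at positions $s_1\in[0.009,0.01]$ and $s_2\in[0.99,0.991]$. Then
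$$\Theta_0(x,y_1)=s,\qquad\Theta_0(x,y_2)=s_2,\qquad\Theta_0(y_1,y_2)=s_2-s_1.$$
The same formulas hold for the three images and their positions.

Let $\xi$ be the largest change of position among the three nodes. Suppose $\xi>0$, so that $\xi\ge1/b$. By the formulas above, $\Theta_0$ changes by at least $\xi/2$ for one of the three pairs. Call this pair $y,y'$, and put
$$\alpha=\nu_y-\nu_{y'},\qquad\alpha'=\nu_{\varphi y}-\nu_{\varphi y'}.$$
These vectors have the same support and the same signs. Their nonzero entries have absolute value at least $0.008$, and $\|\alpha'-\alpha\|_1\le4\xi$.

Let $\chi$ be the sign vector of $\mu_y-\mu_{y'}$. By (12) and (14),
$$\sum_i\alpha(i)\,\langle\chi,\mu_i\rangle\ge\|\alpha\|_1-O(\eta),$$
where $i$ ranges over the support of $\alpha$. Since $|\langle\chi,\mu_i\rangle|\le1$, this forces $\langle\chi,\mu_i\rangle=\operatorname{sgn}\alpha(i)+O(\eta)$ on that support. Testing $\mu_{\varphi y}-\mu_{\varphi y'}$ against $\chi$ and using (12), we obtain
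$$\|\mu_{\varphi y}-\mu_{\varphi y'}\|_1-\|\mu_y-\mu_{y'}\|_1\ge\|\alpha'\|_1-\|\alpha\|_1-O(\eta\xi).$$
Exchanging the roles of the pair and its image gives the corresponding upper bound. With (11) and (15), we conclude that
$$\xi/2\le2\delta/\eta+O(\eta\xi)+2\eta/b^2.$$
Since $1/b^2\le\xi$ and $\eta$ is small, $\xi\le8\delta/\eta$. Thus $\operatorname{dist}(x,\varphi x)\le8b\delta/\eta$, which also holds when $\xi=0$.

Apply Steps 3 and 4 to each side. Together they cover at least $(0.96-O(\eta)-O(1/b_0))N\ge0.9N$ nodes. This proves part 2 for $w\ge w_0$.

**Step 5: short walks.** If $w<w_0$, use the graph constructed for walk length $w_0w$. For large $N$, it has $b\le2b_0$. Put $X=P^w$ and $\widetilde X(x,y)=X(\varphi x,\varphi y)$. Then
$$X^{w_0}-\widetilde X^{w_0}=\sum_{i=0}^{w_0-1}X^i\,(X-\widetilde X)\,\widetilde X^{\,w_0-1-i}.$$
The matrix $\widetilde X$ is stochastic, and every $X^i$ has column sums at most $g+1$. Hence $\delta_{w_0w}(\varphi)\le w_0(g+1)\,\delta_w(\varphi)$. Part 2 follows after adjusting $c_1$ and $C_1$. ∎
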